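# The Limits of Pointwise Generalization: Completeness for Label-Free Bounds and the Value of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xu (2026) bound the generalization gap of each hypothesis by its pointwise dimension, the log inverse prior mass of a ball around it. Their feature-spectrum bounds for deep networks follow from this principle. We determine how far the principle can be improved, simultaneously at every hypothesis. First, clipping the metric improves both their $L_1$ and $L_2$ bounds, by as much as a square and never by more. Second, the clipped bound is complete among label-free bounds. For margin losses, every valid bound computed from the weights and the training inputs is matched in typical size, up to an absolute constant, by one sample-independent prior. The same holds for swap-invariant bounds and arbitrary bounded losses. Third, a bound that uses the sample in any way whatsoever gains at most a further factor $\log n$. We construct a class on which a fully observable, distribution-free bound gains exactly this factor.

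## 1 Introduction

A generalization bound for an overparameterized model must treat different hypotheses differently, because the class as a whole can fit almost anything. Existing bounds do so through weight norms, compressibility, Jacobians or feature spectra. Li and Xu (2026) propose one organizing quantity, the *pointwise dimension* $\log(1/\pi(B(f,\varepsilon)))$. They obtain their Riemannian Dimension bound by estimating it for one carefully designed prior. Is the choice of prior all there is, or could a bound of another kind beat every prior?

Their lower bounds leave this open. Their Theorem 3 concerns suprema over the class, and its general chaining lower bound loses $\sqrt{\log n}$ and selects the prior after seeing the sample. They also observe that the realized gap of a single hypothesis has no matching lower bound, since that gap may vanish.

We compare pointwise dimension with *other valid bounds* instead. Let $b(f)$ be the typical size of such a bound at $f$, and let $\Gamma_\pi(f)$ be the pointwise-dimension integral in the clipped metrics defined below. Every prior gives a valid bound of size $O(\Gamma_\pi(f)+n^{-1/2})$. Our main results are converses. Up to absolute constants and an additive $n^{-1/2}$ in $b(f)$, every valid bound has a single prior $\pi$ such that, for all $f$,

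$$
\Gamma_\pi(f)\lesssim
\begin{cases}
b(f) & \text{if the bound ignores the labels},\\
b(f)\log n & \text{in general.}
\end{cases}
$$

The factor $\log n$ is attained.

**Scope.** Classes are finite, and no constant depends on their cardinality. This covers every network with finite-precision weights. Our priors may depend on the distribution, as Li and Xu's theorems allow, and we do not claim they are efficiently computable. Bounds are compared at each fixed hypothesis, as in an oracle inequality, rather than sample by sample.

### 1.1 Organization and Contributions

Related work is in Appendix A, and all proofs are in Appendices B to E.

**Clipped pointwise dimension (Section 2).** We give one bound that contains both the $L_1$ one-shot bound and the $L_2$ multiscale bound of Li and Xu, and we determine the largest possible improvement over them.

**Completeness (Section 3).** We characterize, up to absolute constants, all size profiles attainable by label-free bounds. The converse also covers the swap-invariant bounds that arise from ghost samples.

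**The value of labels (Section 4).** We extract a prior from an arbitrary bound by running it repeatedly on synthetic data, at a cost of $\log n$. An example built from error-correcting codes shows that this cost is necessary.

## 2 Pointwise Dimension in Clipped Metrics

Let $\mathcal F$ be a finite class with losses $\ell_f:\mathcal Z\to[0,1]$. Let $P_n$ be the empirical measure of an i.i.d. sample $S$ of size $n$. A prior is a probability measure on $\mathcal F$ that does not depend on $S$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Clipped Pointwise Complexity).** For a finite measure $\nu$ on $\mathcal Z$ and $t>0$, put

$$
\varphi^\nu_t(f,g)=\int\min\Big\{1,\frac{(\ell_f-\ell_g)^2}{t^2}\Big\}\,d\nu ,
$$

$$
\Lambda^\nu_{\pi,t}(f)=-\frac1n\log \mathbb E_{g\sim\pi}e^{-n\varphi_t^\nu(f,g)}
=\min_\mu\Big\{\mathbb E_{g\sim\mu}\varphi^\nu_t(f,g)+\frac{\mathrm{KL}(\mu\|\pi)}n\Big\},
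\tag{1}
$$

$$
\Gamma^\nu_\pi(f)=\int_0^\infty\Lambda^\nu_{\pi,t}(f)\,dt .
$$

The second equality in (1) is the Donsker–Varadhan formula. The quantity $\Lambda$ is a smoothed pointwise dimension, in the sense that

$$
\Lambda^\nu_{\pi,t}(f)\le\inf_{\varepsilon\ge0}\Big\{\varepsilon^2+\frac1n\log\frac1{\pi\{g:\varphi^\nu_t(f,g)\le\varepsilon^2\}}\Big\}\le2\Lambda^\nu_{\pi,t}(f)+\frac2n .
\tag{2}
$$

**Theorem 1 (Clipped Pointwise Generalization Bound).** For every prior $\pi$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $f\in\mathcal F$,

$$
(P-P_n)\ell_f\le C\Big(\Gamma_\pi^{P+P_n}(f)+\sqrt{\frac{\log(e/\delta)}n}\Big).
$$

Moreover, $\mathbb E\,\Gamma^{P+P_n}_\pi(f)\le2\Gamma^P_\pi(f)$ for every $f$.

**Theorem 1 improves both earlier bounds, by at most a square.** Let $d_q(f,\varepsilon)$ be the pointwise dimension in $L_q(P+P_n)$. The complexity terms in the $L_1$ form of Li and Xu's Theorem 1, and in their Theorem 2, are

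$$
I^{(1)}_\pi(f)=\inf_{\varepsilon\ge0}\Big\{\varepsilon+\sqrt{\tfrac{d_1(f,\varepsilon)}n}\Big\},\qquad
I^{(2)}_\pi(f)=\int_0^\infty\min\Big\{1,\sqrt{\tfrac{d_2(f,\varepsilon)}n}\Big\}\,d\varepsilon .
$$

We leave aside their gap-distance variant, whose metric is defined by the unknown gaps themselves.

**Proposition 1 (The Gain from Clipping).** For $q=1,2$, every prior and every $f$,

$$
\tfrac14\Gamma_\pi^{P+P_n}(f)\le I^{(q)}_\pi(f)\le3\sqrt{\Gamma_\pi^{P+P_n}(f)+1/n}.
$$

For large $n$, there are a class, a distribution and a prior $\pi_0$ with $\max_f\Gamma^P_{\pi_0}(f)\le5n^{-1/2}$, while for every prior both $I^{(1)}_\pi(f)$ and $I^{(2)}_\pi(f)$ are at least $n^{-1/4}/8$ for most $f$.

## 3 Completeness for Label-Free Bounds

In this section we show that, after clipping, a broad family of bounds can gain only a constant.

**Definition 2 (Validity and Size).** A *bound* is any measurable real function $B(f,S)$. It is *valid* on a set $\mathcal Q$ of distributions if, for every $Q\in\mathcal Q$,

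$$
Q^{\otimes n}\big\{(Q-P_n)\ell_f\le B(f,S)\text{ for all }f\big\}\ge0.9 .
$$

Its *size* $b(f)$ on $\mathcal Q$ is the least $b\ge0$ such that $Q^{\otimes n}\{B(f,S)\le b\}\ge0.9$ for all $Q\in\mathcal Q$.

Size is what enters the regularized empirical risk minimization of Li and Xu (Section 4.4). For each $f$, the minimizer of $P_n\ell_g+B(g,S)$ has risk at most $Q\ell_f+b(f)+n^{-1/2}$ with probability above $1/2$.

A *margin loss* is $\ell_f(x,y)=\phi(yf(x))$, where $y\in\{\pm1\}$ and $\phi:\mathbb R\to[0,1]$ is nonincreasing. Examples are the zero-one and ramp losses. A bound is *label-free* if it depends on $S$ only through the inputs. A function $B(f,S,S')$ of the sample and an independent ghost sample is *swap-invariant* if every exchange $z_i\leftrightarrow z_i'$ leaves it unchanged. For such a function, Definition 2 is read with the gap $(P_{S'}-P_S)\ell_f$ and with probabilities over $(S,S')$.

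**Theorem 2 (Completeness).** Let $B$ be valid on $\{P\}$ with size $b$. Assume one of the following.

* **(a)** The loss is a margin loss, $B$ is label-free, and under $P$ the label is uniform and independent of the input.
* **(b)** $B$ is swap-invariant. The loss and $P$ are arbitrary.

Then there is a prior $\pi$ such that

$$
\Gamma^P_\pi(f)\le C\big(b(f)+n^{-1/2}\big)\qquad\text{for every }f\in\mathcal F .
$$

The size of a label-free bound does not depend on the law of the labels. Case (a) therefore gives an exact description.

**Corollary 1 (Attainable Profiles).** Fix a margin loss and an input distribution, and let $P$ attach uniform independent labels to it. For any $b:\mathcal F\to[n^{-1/2},\infty)$, the following are equivalent up to absolute constants.

1. Some label-free bound is valid for every conditional law of the labels and has size $O(b(f))$ at every $f$.
2. Some prior satisfies $\Gamma^P_\pi(f)=O(b(f))$ at every $f$.

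**Consequences for deep networks.** The Riemannian Dimension is label-free, in both its mixed and observed forms. So is any function of weight norms, activations and input-output Jacobians. For margin losses, every valid refinement built from these quantities is thus matched in size by Theorem 1 with some prior. This does not say that Li and Xu's particular prior is optimal. It says that better priors and better estimates of ball masses suffice for all such improvements.

**Consequences for ghost samples.** Li and Xu's Theorem 8 allows the prior to depend on $(S,S')$ in a swap-invariant way, as in Steinke and Zakynthinou (2020). By case (b), a distribution-dependent prior in Theorem 1 always does as well.

## 4 Arbitrary Bounds and the Value of Labels

We now allow any dependence on the sample. Validity at one distribution is then meaningless, since $B$ could be the gap itself. We require validity on

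$$
\mathcal N(P)=\{Q:\ \tfrac12\le dQ/dP\le\tfrac32\}.
$$

Every distribution-free bound qualifies. So do the bounds of Section 2 after a change of constants.

**Theorem 3 (Pointwise Lower Bound for Arbitrary Bounds).** Let $B$ be valid on $\mathcal N(P)$ with size $b$, and put $\bar b(f)=\min\{1,b(f)+n^{-1/2}\}$. There is a prior $\pi$ such that, for every $f\in\mathcal F$,

$$
\sup_{t>0}\,t\,\Lambda^P_{\pi,t}(f)\le C\,\bar b(f)
\qquad\text{and}\qquad
\Gamma^P_\pi(f)\le C\,\bar b(f)\log\frac e{\bar b(f)} .
$$

Thus every bound pays for the worst single scale. The next theorem shows that it need not pay for their sum.

**Theorem 4 (The Factor $\log n$ Is Attained).** For all large $n$, there are a class of $[-1,1]$-valued predictors with loss $(1-yf(x))/2$, and a distribution $P$ with uniform independent labels, with the following properties.

1. For every prior, $\Gamma_\pi^P(f)\ge c\,n^{-1/4}\log n$ for all but a fraction $e^{-\sqrt n}$ of the hypotheses.
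2. There is a bound, computed from the sample alone, that holds under every distribution on $\mathcal Z$ with probability at least $1-Cn^{-3/8}$. Its size on $\mathcal N(P)$ is at most $Cn^{-1/4}$ at every hypothesis.

By Proposition 1 and Theorem 2, the lower bound in part 1 extends to $I^{(1)}_\pi$, to $I^{(2)}_\pi$, and to the size of every valid label-free or swap-invariant bound.

**Why labels help.** The class has $\Theta(\log n)$ levels, and each adds about $r=n^{-1/4}$ to the chaining integral. Each level also encodes the parameters of the coarser levels. If a hypothesis is truly correlated with the labels at some level, the sample narrows its coarser parameters down to a short list. Levels determined by this list are cheap to estimate. The remaining levels have rapidly decreasing true correlations, so discarding all of them costs only $O(r)$.

## 5 Conclusion

The pointwise framework admits three degrees of improvement. Clipping the metric can square the bound. Changing to any other label-free or swap-invariant complexity gains a constant. Unrestricted use of the sample gains a factor of order $\log n$ in the best case. Our comparisons carry an additive $n^{-1/2}$, so they do not address fast rates. Finding computable priors that approach these limits for trained networks remains open.

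## A Related Works

**Pointwise upper bounds.** Pointwise chaining appears in Audibert and Bousquet (2007), Maurer (2010), and Chu and Raginsky (2023). Clipped distances and truncated increments are due to Talagrand (see Talagrand, 2021), and Theorem 1 is a pointwise PAC-Bayes version of that method. The example in Proposition 1 extends the rare-atom example of Li and Xu.

**Suprema of processes.** Theorem 2 uses the Bernoulli theorem of Bednorz and Latała (2014). Bednorz and Martynek (2022) used that theorem to characterize expected suprema of empirical processes, and our passage from empirical to population distances adapts their argument. Their result essentially gives the deterministic two-sided case of Theorem 2. For a sample-dependent bound, the process need not be small uniformly over $\{f:b(f)\le R\}$. We handle this with an equalizing measure, a device of Mendel and Naor (2013). Related rate–distortion descriptions of suprema are due to Liu (2025) and, for Bernoulli processes, Liu and Zadik (2026).

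**Lower bounds for procedures.** Building a measure from an algorithm's output on reference data goes back at least to Beimel, Nissim and Stemmer (2013), and underlies the fractional covering bounds of Chen et al. (2024). The closest result in the pointwise framework is that of Xu (2026), which treats one scale and one estimator and averages over the target. Theorem 3 iterates such a change of measure to obtain one prior for all scales and all hypotheses. Gastpar et al. (2024) show that bounds cannot always be close to the realized gap, whereas we compare bounds with each other. Theorem 4 uses collision testing (Goldreich and Ron, 2000) and the counting argument behind the Johnson bound.

## B Proofs for Clipped Pointwise Dimension (Section 2)

### B.1 Elementary Properties

Definition 1 makes sense for arbitrary bounded functions in place of losses, and for priors on functions outside $\mathcal F$. We omit indices when they are clear.

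* **(P1)** $\varphi_t(f,g)\le2\varphi_t(f,h)+2\varphi_t(h,g)$, and $\int_0^\infty\varphi^\nu_t(f,g)\,dt=2\nu|\ell_f-\ell_g|$.
* **(P2)** $\Lambda_t$ is nonincreasing in $t$, and is concave and nondecreasing in $\varphi$. Multiplying $\varphi$ by $a\ge1$ multiplies $\Lambda_t$ by at most $a$. These follow from the minimum in (1).
* **(P3)** If $\nu$ is a probability measure, all functions lie in $[-1,1]$, and $\pi\ge e^{-a}\pi'$, then $\Gamma_\pi\le\Gamma_{\pi'}+4\sqrt{a/n}$.

For (P3), note that $\Lambda_{\pi,t}\le\Lambda_{\pi',t}+\min\{a/n,4/t^2\}$, and use $\int_0^\infty\min\{\alpha,\beta/t^2\}\,dt=2\sqrt{\alpha\beta}$.

The left inequality in (2) follows by restricting the expectation in (1) to the ball. For the right one, take $\varepsilon^2\ge\Lambda_t+1/n$. Then

$$
\pi\{\varphi_t\le\varepsilon^2\}\ge e^{-n\Lambda_t}-e^{-n\varepsilon^2}\ge e^{-n\varepsilon^2}.
\tag{3}
$$

### B.2 Proof of Theorem 1

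Put $a=\log(e/\delta)$. We may assume $a\le n$. Let $t_k=2^{-k}\sqrt{n/a}$, and choose $K$ with $t_K\le n^{-1/2}$. For $1\le k\le K$, let $X_k(g,g')$ be the function $(\ell_g-\ell_{g'})/(3t_k)$ clipped to $[-1,1]$.

**Step 1: One event for all hypotheses.** Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we have $\mathbb E\exp(n[(P-P_n)X_k-PX_k^2])\le1$. By the inequalities of Markov and Hoeffding, with probability at least $1-\delta$,

$$
(P-P_n)\mathbb E_{g\sim\pi}\ell_g\le\sqrt{a/n},\qquad
\mathbb E_{\pi\otimes\pi}\,e^{n[(P-P_n)X_k-PX_k^2]}\le\frac{2^{k+1}}\delta\quad\text{for all }k .
$$

**Step 2: A clipped chain.** Fix $f$ and take $\nu=P+P_n$. Let $\mu_0=\pi$, and for $k\ge1$ let $\mu_k$ attain the minimum in (1) at $t_k$. Let $\lambda_k$ be the value of that objective at $\mu_k$. Thus $\lambda_0\le2/t_0^2$ and $\lambda_k=\Lambda_{t_k}(f)$ for $k\geq1$. Draw $g_k\sim\mu_k$ independently and write

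$$
\ell_f=\ell_{g_0}+\sum_{k=1}^K3t_kX_k(g_k,g_{k-1})+E .
$$

At a point $z$, let $k$ be the first index with $|\ell_f-\ell_{g_k}|>t_k$. It is positive because $t_0\ge1$. No earlier increment is clipped, so $|E|\le t_{k-1}+3\sum_{i\ge k}t_i\le8t_k$. If there is no such index, then $|E|\le t_K$. Hence

$$
\mathbb E_g(P+P_n)|E|\le2t_K+8\sum_{k\ge1}t_k\lambda_k .
$$

**Step 3: Summation.** We have $PX_k^2\le2\varphi_{t_k}(f,g_k)+2\varphi_{t_{k-1}}(f,g_{k-1})$. Step 1 and the Donsker–Varadhan formula give

$$
\mathbb E_g(P-P_n)X_k\le2\lambda_k+2\lambda_{k-1}+n^{-1}\log(2^{k+1}/\delta).
$$

Adding the terms gives $(P-P_n)\ell_f\le17\sum_{k\ge1}t_k\Lambda_{t_k}(f)+C\sqrt{a/n}$. By monotonicity in $t$, the sum is at most $2\Gamma^{P+P_n}_\pi(f)$. The statement about expectations follows from (P2) and Jensen's inequality. $\square$

### B.3 Proof of Proposition 1

**The comparisons.** Put $\chi(\varepsilon)=\min\{1,\sqrt{d_2(f,\varepsilon)/n}\}$. Since $\Lambda_t\le2$ and $\Lambda_t\le\varepsilon^2/t^2+d_2(f,\varepsilon)/n$, we have $\Lambda_t\le2\max\{\varepsilon/t,\chi(\varepsilon)\}^2$. So $\Lambda_t>2y^2$ implies $\chi(ty)>y$, and

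$$
\Gamma_\pi(f)=\int_0^\infty\!\!\int_0^\infty4y\,\mathbf 1\{\Lambda_t>2y^2\}\,dt\,dy\le4\int_0^\infty\chi(\varepsilon)\,d\varepsilon=4I^{(2)}_\pi(f).
\tag{4}
$$

This argument applies to arbitrary real functions and any measure of mass at most $2$.

Next, let $\mu$ be $\pi$ conditioned on the $L_1$ ball of radius $\varepsilon$. Then $\Lambda_t\le\mathbb E_\mu\varphi_t+\min\{d_1(f,\varepsilon)/n,2/t^2\}$. Integrating with (P1) gives $\Gamma_\pi\le3I^{(1)}_\pi$.

Conversely, $\varphi_1$ is the squared $L_2$ distance and $\Lambda_1\le\Gamma_\pi$. For $\varepsilon^2=\Gamma_\pi(f)+1/n$, inequality (3) gives $d_1(f,\sqrt2\varepsilon)\le d_2(f,\varepsilon)\le n\varepsilon^2$. The $L_2$ diameter is at most $\sqrt2$, so both functionals are at most $(1+\sqrt2)\varepsilon$.

**The example.** Let $n$ rare atoms share mass $p=n^{-1/2}$ equally, and let $m=\lceil\sqrt n\rceil$ common atoms share the rest. Take all losses with values in $\{0,1\}$ on rare atoms and in $\{0,n^{-1/4}\}$ on common atoms. Let $\pi_0$ be uniform on the losses that vanish on rare atoms. Taking $\mu$ in (1) to be a point mass or $\pi_0$ gives

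$$
\Lambda^P_{\pi_0,t}\le p\min\{1,t^{-2}\}+\min\{m/n,\ n^{-1/2}t^{-2}\}.
$$

The integral is at most $5n^{-1/2}$.

By Hoeffding's inequality, an $L_2(P)$ ball of radius $\sqrt p/2$ contains at most a fraction $e^{-n/8}$ of the class. An $L_1(P)$ ball of radius $n^{-1/4}/8$ contains at most a fraction $e^{-m/8}$. By symmetry, these numbers also bound the average mass that any prior gives to such balls. By Markov's inequality, at most centers the two masses are at most $e^{-n/16}$ and $e^{-m/16}$. Balls in the mixed metrics are smaller, so both functionals are at least $n^{-1/4}/8$ there. $\square$

## C Proofs for Completeness (Section 3)

### C.1 Three Lemmas

Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs. The first lemma combines Theorem 1.1 of Bednorz and Latała (2014) with the majorizing measure theorem (Talagrand, 1987).

**Lemma 1 (Bernoulli Decomposition).** Let $T\subset\mathbb R^n$ be finite and $\beta=\mathbb E\max_{v\in T}\sum_i\xi_iv_i$. There are decompositions $v=e_v+a_v$ and a probability measure $\pi$ on $\{a_v:v\in T\}$ such that, for all $v\in T$,

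$$
\|e_v\|_1\le C\beta,\qquad\int_0^\infty\sqrt{\log\frac1{\pi\{a:\|a-a_v\|_2\le\varepsilon\}}}\,d\varepsilon\le C\beta .
$$

**Lemma 2 (Self-Priors).** Let $\mathcal H$ be a finite family of bounded functions.

1. For every probability measure $\mu$ on $\mathcal H$ and every prior $\pi$, possibly supported outside $\mathcal H$, we have $\mathbb E_{f\sim\mu}\Gamma_\mu(f)\le4\,\mathbb E_{f\sim\mu}\Gamma_\pi(f)$.
2. There are $\mu$ on $\mathcal H$ and $M\ge0$ such that $\Gamma_\mu\le M$ on $\mathcal H$, with equality on the support of $\mu$.

In particular, any outside prior can be replaced by a prior on $\mathcal H$ while multiplying $\max_{\mathcal H}\Gamma$ by at most $4$.

*Proof.* Fix $t$. Draw $f\sim\mu$, and draw $g$ from the minimizer $\rho_f$ in (1) for $\pi$. Let $f'$ be a conditionally independent copy of $f$ given $g$. Then $f'\sim\mu$, and $\mathbb E\varphi_t(f,f')\le4\mathbb E\varphi_t(f,g)$ by (P1). The mutual informations satisfy $I(f;f')\le I(f;g)\le\mathbb E\,\mathrm{KL}(\rho_f\|\pi)$. Using the law of $f'$ given $f$ in (1) gives $\mathbb E\Lambda_{\mu,t}(f)\le4\mathbb E\Lambda_{\pi,t}(f)$. Integration proves part 1.

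For part 2, put $M_\mu=\mathbb E_{f\sim\mu}\Gamma_\mu(f)$ and $\sigma_\mu=\sum_f(\Gamma_\mu(f)-M_\mu)_+$. The map

$$
\mu\mapsto\frac{\mu+(\Gamma_\mu-M_\mu)_+}{1+\sigma_\mu}
$$

sends the simplex to itself and is continuous by dominated convergence. By Brouwer's theorem it has a fixed point, where $\sigma_\mu\,\mu(f)=(\Gamma_\mu(f)-M_\mu)_+$ for all $f$. Some $f$ in the support has $\Gamma_\mu(f)\le M_\mu$, so $\sigma_\mu=0$. Thus $\Gamma_\mu$ never exceeds its $\mu$-average, which proves the claim. $\square$

**Lemma 3 (From a Random Envelope to a Fixed Prior).** Let $W=(w_1,\dots,w_n)$ be i.i.d. with law $\nu$, independent of $\xi$. Let $\mathcal H$ be a finite family of $[-1,1]$-valued functions, and let $R\ge n^{-1/2}$. Suppose that subsets $\mathcal H_W\subseteq\mathcal H$, depending only on $W$, satisfy

$$
\Pr\{h\in\mathcal H_W\}\ge0.8\ \text{ for each }h,\qquad
\Pr\Big\{\frac1n\sum_i\xi_ih(w_i)\le R\text{ for all }h\in\mathcal H_W\Big\}\ge0.9 .
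$$

Then some prior $\mu$ on $\mathcal H$ has $\max_{h}\Gamma^\nu_\mu(h)\le CR$.

*Proof.* Take $\mu$ and $M$ from Lemma 2(2) for the measure $\nu$. We show $M\le CR$. Let $\nu_n$ be the empirical measure of $W$.

**Step 1: Good samples.** Call $W$ good if $\mu(\mathcal H_W)\ge1/2$ and the second event in the hypothesis has conditional probability at least $1/2$ given $W$. By Markov's inequality these conditions fail with probabilities at most $0.4$ and $0.2$. So $W$ is good with probability at least $0.4$. For good $W$, McDiarmid's inequality gives

$$
\mathbb E_\xi\max_{h\in\mathcal H_W}\frac1n\sum_i\xi_ih(w_i)\le R+2n^{-1/2}\le3R .
$$

**Step 2: Empirical complexity.** For good $W$, apply Lemma 1 to the vectors $(h(w_i))_i$ with $h\in\mathcal H_W$. By (P1), (P2) and (4), the resulting prior satisfies

$$
\Gamma^{\nu_n}_\pi(h)\le4\|e_h\|_1/n+2\Gamma^{\nu_n}_\pi(a_h)\le CR\qquad(h\in\mathcal H_W).
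$$

Let $\mu_W$ be $\mu$ conditioned on $\mathcal H_W$, so that $\mu\ge\mu_W/2$. By (P3) and Lemma 2(1),

$$
\mathbb E_{h\sim\mu_W}\Gamma^{\nu_n}_\mu(h)\le\mathbb E_{h\sim\mu_W}\Gamma^{\nu_n}_{\mu_W}(h)+4n^{-1/2}\le CR .
\tag{5}
$$

**Step 3: Transfer to the population.** Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\mathbb E_We^{-n\varphi_t^{\nu_n}}\le e^{-n\varphi_t^\nu/2}$ for each pair of functions. Fix $h$, average over the second function with respect to $\mu$, and use concavity of the square root. This gives

$$
\mathbb E_W\exp\Big(n\big[\tfrac12\Lambda^\nu_{\mu,t}(h)-\Lambda^{\nu_n}_{\mu,t}(h)\big]\Big)\le1 .
$$

Since $x_+\le e^x$ and $\Lambda_{\mu,t}^\nu\le4/t^2$, the positive part of the bracket has mean at most $\min\{1/n,2/t^2\}$. Integrating in $t$,

$$
\mathbb E_W\big(\tfrac12\Gamma^\nu_\mu(h)-\Gamma^{\nu_n}_\mu(h)\big)_+\le3n^{-1/2}.
\tag{6}
$$

**Step 4: Equalization.** Draw $h\sim\mu$ independently of $W$, so that $\Gamma^\nu_\mu(h)=M$ almost surely. The event that $W$ is good and $h\in\mathcal H_W$ has probability at least $0.2$. Integrating over this event, (5) and (6) give $0.1M\le CR+3n^{-1/2}$. $\square$

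### C.2 Proof of Theorem 2

For $i\ge0$, put $R_i=2^in^{-1/2}$ and $\mathcal F_i=\{f:b(f)+2n^{-1/2}\le R_i\}$. It suffices to find priors $\pi_i$ with $\Gamma^P_{\pi_i}\le CR_i$ on $\mathcal F_i$. Indeed, by (P3), the mixture $\pi=\sum_i2^{-i-1}\pi_i$ then satisfies $\Gamma_\pi^P\le CR_i+4\sqrt{(i+1)/n}\le C'R_i$ on $\mathcal F_i$. For each $f$ we use the least $i$ with $f\in\mathcal F_i$.

**Case (a).** Write $\ell_f(x,y)=e_f(x)-yh_f(x)$, where

$$
e_f=\tfrac12\big(\phi(-f)+\phi(f)\big),\qquad h_f=\tfrac12\big(\phi(-f)-\phi(f)\big).
$$

The gap equals $(P-P_n)e_f+n^{-1}\sum_jy_jh_f(x_j)$. Apply Lemma 3 with $W$ the inputs, $\xi$ the labels, and

$$
\mathcal H_W=\{h_f:\ f\in\mathcal F_i,\ B(f,W)-(P-P_n)e_f\le R_i\}.
$$

Validity gives the second hypothesis. The first follows from the definition of size and Chebyshev's bound $\Pr\{|(P-P_n)e_f|>2n^{-1/2}\}\le1/16$. Monotonicity of $\phi$ gives $|\ell_f-\ell_g|\le2|h_f-h_g|$. By (P2), the conclusion transfers to the losses with a factor $4$.

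**Case (b).** Take $w=(z,z')$, $\nu=P\otimes P$, $h_f(w)=\ell_f(z')-\ell_f(z)$, and $\mathcal H_W=\{h_f:f\in\mathcal F_i,\ B(f,W)\le R_i\}$. Swapping the pairs with $\xi_j=-1$ preserves both $B$ and the law of $W$. So Lemma 3 applies, and gives $\mu$ with $\Gamma^\nu_\mu(h_f)\le CR_i$ on $\mathcal F_i$.

It remains to restore additive constants. Given $f,g,t$, averaging over $z'$ yields $s_0\in[-1,1]$ with $\varphi^P_t(\ell_f,\ell_g+s_0)\le\varphi_t^\nu(h_f,h_g)$. Hence

$$
\varphi_t^P(\ell_f,\ell_g+s)\le2\varphi^\nu_t(h_f,h_g)+2/n\qquad\text{whenever }|s-s_0|\le t/\sqrt n .
$$

Let $\tilde\pi$ be the law of $\ell_g+s$, where $g\sim\mu$ and $s$ is independent and uniform on $[-2,2]$. For $t\le\sqrt n$ we get

$$
\Lambda^P_{\tilde\pi,t}(f)\le2\Lambda^\nu_{\mu,t}(h_f)+n^{-1}\big(2+\log(2\sqrt n/t)\big).
$$

For larger $t$, use $\Lambda^P_{\tilde\pi,t}\le9/t^2$. Thus $\Gamma^P_{\tilde\pi}\le CR_i$ on $\mathcal F_i$, and Lemma 2 replaces $\tilde\pi$ by a prior on $\mathcal F_i$. $\square$

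### C.3 Proof of Corollary 1

Theorem 2(a) shows that 1 implies 2. Conversely, let $P_n^0$ attach uniform labels to the observed inputs. Every $Q$ with the given input distribution satisfies $Q+P_n\le2(P+P_n^0)$. By Theorem 1 and (P2), the label-free bound $C(\Gamma_\pi^{P+P_n^0}(f)+n^{-1/2})$ is valid for all such $Q$. Its mean is at most $C(2\Gamma^P_\pi(f)+n^{-1/2})$, and Markov's inequality bounds its size. $\square$

## D Proof of Theorem 3

All distances in this appendix are taken under $P$. Let $U(g,S)$ be $P_n\ell_g+B(g,S)$ clipped to $[0,1]$. Fix $f$ and $Q\in\mathcal N(P)$. By validity, the definition of size and Chebyshev's inequality, with $Q^{\otimes n}$-probability at least $1-0.1-0.1-0.25>1/2$,

$$
U(g,S)\ge Q\ell_g\ \text{ for all }g,\qquad U(f,S)\le Q\ell_f+\bar b(f).
\tag{7}
$$

**Lemma 4 (One Refinement Step).** Let $R\ge n^{-1/2}$ and $0<t\le1/R$. There is a randomized map $g'\mapsto\hat g$ on $\mathcal F$, not depending on $f$, with the following property. If $\bar b(f)\le R$ and $\varphi_{2t}(f,g')\le30R/t$, then

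$$
\Pr\{\varphi_t(f,\hat g)\le60R/t\}\ge e^{-8nR/t}.
$$

*Proof.* Let $\psi$ be the Huber function with $\psi(0)=0$ and derivative $x/(3t)$ clipped to $[-1,1]$. Draw $S\sim P^{\otimes n}$ and, independently, $a$ uniform on $[-7\sqrt{R/t},7\sqrt{R/t}]$. Let $\hat g$ minimize

$$
F(g)=U(g,S)-(1+a/4)P\ell_g+\tfrac14P\psi(\ell_g-\ell_{g'}).
$$

**Step 1: A tilted distribution.** Put $h_g=\psi'(\ell_g-\ell_{g'})$ and $h=h_f$. Then $Ph^2=\varphi_{3t}(f,g')\le30R/t$. Define $dQ=(1-(h-Ph)/4)\,dP$, so $Q\in\mathcal N(P)$. Let $x=nR/t$, and note that $x\ge1/(Rt)\ge1$. Bounding KL by the chi-square divergence,

$$
\mathrm{KL}(Q^{\otimes n}\|P^{\otimes n})\le nPh^2/16\le2x .
$$

For the event $E$ in (7), data processing gives $2x\ge\frac12\log(1/P^{\otimes n}(E))-\log2$. Hence $P^{\otimes n}(E)\ge e^{-4x}/4$.

Also $|Ph|\le\sqrt{30R/t}$ and $R\le\sqrt{R/t}$. So $|a-Ph|\le R$ with probability $\sqrt{Rt}/7\ge x^{-1/2}/7$. Both events occur with probability at least $x^{-1/2}e^{-4x}/28\ge e^{-8x}$. Assume that they do.

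**Step 2: The minimizer is close to $f$.** By the definition of $Q$,

$$
F(g)=\big[U(g,S)-Q\ell_g\big]+\tfrac14P\big[\psi(\ell_g-\ell_{g'})-h\ell_g\big]-\tfrac14(a-Ph)P\ell_g .
$$

Thus $F(\hat g)\le F(f)$ and (7) imply

$$
P\big[\psi(\ell_{\hat g}-\ell_{g'})-\psi(\ell_f-\ell_{g'})-h(\ell_{\hat g}-\ell_f)\big]\le5R .
$$

Since $\psi$ is convex with $(3t)^{-1}$-Lipschitz derivative, the integrand is at least $\frac{3t}2(h_{\hat g}-h)^2$. Wherever $|\ell_f-\ell_{g'}|\le2t$, we have $\min\{1,|\ell_{\hat g}-\ell_f|/t\}\le3|h_{\hat g}-h|$. Therefore

$$
\varphi_t(f,\hat g)\le\varphi_{2t}(f,g')+9P(h_{\hat g}-h)^2\le60R/t .\qquad\square
$$

**Construction of the prior.** For $i\ge0$, put $R=2^in^{-1/2}$ and $t_k=2^{-k}/R$. Start from any fixed $g_{i,0}$. Obtain $g_{i,k}$ from $g_{i,k-1}$ by Lemma 4 at scale $t_k$, with fresh randomness. Define

$$
\pi=\sum_{i,k\ge0}2^{-i-k-2}\,\mathrm{Law}(g_{i,k}).
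$$

Given $f$, choose $i$ with $\bar b(f)\le R<2\bar b(f)$. Initially $\varphi_{t_0}(f,g_{i,0})\le R^2=R/t_0$. By induction, $\varphi_{t_k}(f,g_{i,k})\le60R/t_k$ with probability at least $e^{-16nR/t_k}$. Since $nR/t_k=4^i2^k$, the mixture weight is at least $e^{-2nR/t_k}$. So (2) gives $\Lambda_{\pi,t_k}(f)\le78R/t_k$.

By monotonicity, $\Lambda_{\pi,t}(f)\le156R/t$ for $t\le1/R$. For larger $t$, we have $\Lambda_{\pi,t}(f)\le t^{-2}\le R/t$. This proves the first claim. Integrating $\min\{1,C\bar b(f)/t,t^{-2}\}$ proves the second. $\square$

## E Proof of Theorem 4

### E.1 The Class

Let $J=\lfloor\frac14\log_2n\rfloor$, $r=2^{-J}$ and $D=\lfloor nr/256\rfloor$. Thus $n^{-1/4}\le r<2n^{-1/4}$. For $1\le j\le J$, put

$$
d_j=2^jD,\qquad m_j=16d_j,\qquad p_j=2^{j-1}r,
$$

so that $m_j\le np_j/8$. Hypotheses are strings $u\in\{0,1\}^{d_J}$, and $u^{(j)}$ denotes the first $d_j$ bits of $u$.

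For $s\ge0$, let $\Sigma_s=\{0,1\}^{2^{s+1}}$ and $\kappa_s=|\Sigma_s|=4^{2^s}$. Put $\tau_0=0$, and $\tau_s=3\log_2\kappa_s=6\cdot2^s$ for $s\ge1$. Call $(j,s)$ *admissible* if $j-\tau_s\ge1$. For each admissible pair, fix a code

$$
\mathsf C_{j,s}:\{0,1\}^{d_{j-\tau_s}}\to\Sigma_s^{m_j}
$$

in which the codewords of distinct messages agree in at most $2m_j/\kappa_s$ positions. A random code works with positive probability. Indeed, each pair fails with probability at most $e^{-2m_j/\kappa_s^2}$ by Hoeffding's inequality, there are fewer than $4^{d_{j-\tau_s}}$ pairs, and $m_j\ge\kappa_s^2d_{j-\tau_s}$.

An input is a triple $x=(j,i,\omega)$. Here $j$ is a *level*, $i\in[m_j]$ is a *cell*, and $\omega$ has one component $\omega_s\in\Sigma_s$ for each admissible $(j,s)$. For a word $w$ of the same shape as $\omega$, write $\chi_w(\omega)=(-1)^{\langle w,\omega\rangle}$. Define

$$
w_{j,i}(u)=\big(\mathsf C_{j,s}(u^{(j-\tau_s)})_i\big)_s,\qquad f_u(j,i,\omega)=2^{-j}\chi_{w_{j,i}(u)}(\omega).
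$$

Under $P$, level $j$ has probability $p_j$. Given the level, the cell, $\omega$ and the label are uniform and independent. The remaining mass $r$ goes to one extra input, also uniformly labeled, on which every $f_u$ vanishes.

### E.2 Every Prior Pays for Every Level

If $u^{(j)}\ne v^{(j)}$, their codewords under $\mathsf C_{j,0}$ differ in at least half the cells. Distinct characters disagree on half their domain. So $|\ell_u-\ell_v|=2^{-j}$ on a set of measure at least $p_j/4$, and $\varphi^P_t(u,v)\ge p_j/4$ for $t\le2^{-j}$.

Fix a prior. At most $2^{d_j/2}$ prefixes of length $d_j$ have mass above $2^{-d_j/2}$. Discard every $u$ that has such a prefix for some $j$. This removes a fraction at most $\sum_j2^{-d_j/2}\le e^{-\sqrt n}$ of the class. For each remaining $u$ and $t\le2^{-j}$,

$$
\Lambda^P_{\pi,t}(u)\ge-\frac1n\log\big(2^{-d_j/2}+e^{-np_j/4}\big)\ge\frac{d_j}{4n}.
$$

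Integrating over the intervals $(2^{-j-1},2^{-j}]$ gives $\Gamma^P_\pi(u)\ge JD/(8n)\ge c\,n^{-1/4}\log n$. This proves part 1.

### E.3 The Observable Bound

Split the sample into $S_1$, of size $\lceil n/2\rceil$, and $S_2$. At each level $j$, retain the first $m_j$ points of $S_1$.

Take an admissible $(j,s)$ with $s\ge1$ and a prefix $v$ of length $d_{j-\tau_s}$. For $u$ extending $v$, the components of $w_{j,i}(u)$ with index at least $s$ depend only on $v$. Let $\mathcal W_i(v)$ be the set of all words with these components. It has $\prod_{s'<s}\kappa_{s'}=\kappa_s/4$ elements. Define

$$
T_{j,s}(v)=\frac1{m_j}\sum_i\ \sum_{w\in\mathcal W_i(v)}y_iy_i'\,\chi_w(\omega_i)\chi_w(\omega_i').
$$

The outer sum runs over the cells with at least two retained points, and $(\omega_i,y_i)$, $(\omega_i',y_i')$ are the first two. *Flag* $v$ if $T_{j,s}(v)>7\kappa_s^{-1/2}$. Then run three checks.

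* **(C1)** For every $j$, the number of level-$j$ points in $S_1$ lies in $[m_j,np_j]$.
* **(C2)** For every $j$, at most $2m_j$ pairs of retained points share a cell.
* **(C3)** At most $n$ prefixes are flagged in total.

If a check fails, set $B\equiv1$. Otherwise, let $k(u)$ be the largest $k$ such that $u^{(k)}$ is flagged, or $0$ if there is none. Let $\hat G(u)$ be the average of $yf_u(x)\mathbf 1\{\text{level}\le k(u)\}$ over $S_2$. Set

$$
B(u,S)=\frac{1-\hat G(u)}2+C_0r-P_n\ell_u ,
$$

where $C_0$ is chosen in Step 3.

### E.4 Validity and Size

Let $Q$ be any distribution on $\mathcal Z$. At level $j$, write $m=m_j$, let $Q_j$ be the mass of the level, and let $q_i$ be the conditional cell probabilities. Cells with $q_i=0$ are omitted.

Extend $S_1$ to an infinite i.i.d. sequence independent of $S_2$. If $Q_j>0$, its first $m$ level-$j$ points are i.i.d. from the conditional law. They are the retained points whenever (C1) passes, so we analyze all statistics on these points.

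**Step 1: Irregular distributions are rejected.** Call $Q$ *regular* if $0<Q_j\le4p_j$ and $\sum_iq_i^2\le10/m$ at every level. If the first condition fails, then (C1) fails except with probability $e^{-cD}$, by Chernoff's bound.

The number $X$ of pairs counted in (C2) has mean $\binom m2\sum_iq_i^2$, and

$$
\operatorname{Var}X\le\mathbb EX+m(m-1)(m-2)\sum_iq_i^3\le\mathbb EX+(2\mathbb EX)^{3/2}.
\tag{8}
$$

If the second condition fails, then $\mathbb EX\ge4m$. By Chebyshev's inequality, (C2) then fails except with probability $Cm^{-1/2}$. Since $B\equiv1$ always holds, it remains to treat regular $Q$.

**Step 2: An unflagged prefix has small correlation.** Put

$$
\theta_i(w)=\mathbb E_Q[y\chi_w(\omega)\mid j,i],\qquad e_i(v)=\sum_{w\in\mathcal W_i(v)}\theta_i(w)^2 .
$$

Let $\alpha_i$ be the probability that cell $i$ receives at least two of the $m$ points. Then $\mathbb ET_{j,s}(v)=m^{-1}\sum_i\alpha_ie_i(v)$.

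Changing one point affects at most two cells, so it changes $T_{j,s}(v)$ by at most $\kappa_s/m$. McDiarmid's inequality gives

$$
\Pr\big\{|T_{j,s}(v)-\mathbb ET_{j,s}(v)|>\kappa_s^{-1/2}\big\}\le2e^{-2m/\kappa_s^3}=2e^{-32d_{j-\tau_s}} .
$$

Except with probability $2J^2e^{-D}$, none of these deviations occurs for any $j,s,v$. We work on this event.

Let $G_j(u)=\mathbb E_Q[yf_u(x)\mathbf 1\{\text{level}=j\}]$. It equals $2^{-j}Q_j\sum_iq_i\theta_i(w_{j,i}(u))$, and $2^{-j}Q_j\le2r$. The binomial law gives $\alpha_i\ge c\min\{1,mq_i\}^2$. Hence $\sum_iq_i^2/\alpha_i\le C\sum_i(m^{-2}+q_i^2)\le C/m$.

If $s\ge1$ and $v=u^{(j-\tau_s)}$ is unflagged, then $\mathbb ET_{j,s}(v)\le8\kappa_s^{-1/2}$. Since $w_{j,i}(u)\in\mathcal W_i(v)$, Cauchy–Schwarz gives

$$
|G_j(u)|\le2r\Big(\sum_i\frac{q_i^2}{\alpha_i}\Big)^{1/2}\Big(\sum_i\alpha_ie_i(v)\Big)^{1/2}\le Cr\,\kappa_s^{-1/4}.
\tag{9}
$$

The bound $|G_j(u)|\le Cr\kappa_s^{-1/4}$ also holds for $s=0$, because $|G_j(u)|\le2r$.

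**Step 3: The discarded levels are summable.** Fix $u$ and let $k=k(u)$. For $j>k$, let $s$ be the largest index with $\tau_s<j-k$. Then $(j,s)$ is admissible, and $u^{(j-\tau_s)}$ is unflagged by maximality of $k$. At most $\tau_{s+1}$ levels lead to the same $s$. By (9),

$$
\sum_{j>k}|G_j(u)|\le Cr\sum_{s\ge0}\tau_{s+1}\kappa_s^{-1/4}=12Cr\sum_{s\ge0}2^s\,2^{-2^{s-1}}\le C_1r .
$$

The function averaged in $\hat G(u)$ is zero or depends only on the flagged prefix $u^{(k)}$. When (C3) passes, there are at most $n$ such nonzero functions, all determined by $S_1$. By Hoeffding's inequality on $S_2$, all their averages are within $r$ of their means, except with probability $2ne^{-\sqrt n/6}$. With $C_0=(C_1+1)/2$, we conclude that whenever the checks pass,

$$
\Big|\frac{1-\hat G(u)}2-Q\ell_u\Big|\le C_0r\qquad\text{for all }u .
\tag{10}
$$

This proves validity under every $Q$, with failure probability at most $CD^{-1/2}\le C'n^{-3/8}$.

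**Step 4: The checks pass near $P$.** Let $Q\in\mathcal N(P)$. Then $Q_j\in[p_j/2,3p_j/2]$ and $q_i\le3/m$, so $Q$ is regular. The expected level counts in $S_1$ lie in $[2m_j,0.8np_j]$, and $\mathbb EX\le1.5m$. By Chernoff's bound and (8), checks (C1) and (C2) pass except with probability $C\sum_jm_j^{-1/2}\le C'D^{-1/2}$.

Within a cell, $(\omega,y)$ has density at most $3$ with respect to the uniform law. The functions $y\chi_w(\omega)$ are orthonormal under that law, so Bessel's inequality gives $\sum_w\theta_i(w)^2\le3$.

Suppose a test $(j,s)$ flags $M=\sqrt{\kappa_s}$ distinct prefixes. On the event of Step 2, each has $m^{-1}\sum_ie_i(v)>6/M$. The sets $\mathcal W_i(v)$ and $\mathcal W_i(v')$ are disjoint unless $\mathsf C_{j,s}(v)_i=\mathsf C_{j,s}(v')_i$. If $N_i$ pairs of these prefixes agree at position $i$, then $\sum_ve_i(v)\le3(1+N_i)$. Averaging over $i$,

$$
6<3\Big(1+\binom M2\frac2{\kappa_s}\Big)<6,
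$$

a contradiction. Each test therefore flags fewer than $\sqrt{\kappa_s}\le2^{J/6}$ prefixes. There are at most $J^2$ tests, so (C3) passes.

By (10), we now have $B(u,S)\le2C_0r+(Q-P_n)\ell_u$ with probability at least $1-Cn^{-3/8}$. For fixed $u$, the last term exceeds $r$ with probability at most $e^{-2\sqrt n}$. Hence $b(u)\le(2C_0+1)r$ for every $u$ and all large $n$. $\square$

## References

* Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
* Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics* 180.
* Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Annals of Probability* 50.
* Beimel, A., Nissim, K. and Stemmer, U. (2013). Characterizing the sample complexity of private learners. *ITCS*.
* Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
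* Chu, Y. and Raginsky, M. (2023). Majorizing measures, codes, and information. arXiv:2305.02960.
* Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.
* Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.
* Li, S. and Xu, Y. (2026). Pointwise generalization in deep neural networks. arXiv:2605.18598.
* Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.
* Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. Preprint (cited from memory; not used in the proofs).
* Maurer, A. (2010). Majorizing codes and measures. Manuscript.
* Mendel, M. and Naor, A. (2013). Ultrametric skeletons. *PNAS* 110.
* Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
* Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica* 159.
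* Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.
* Xu, Y. (2026). Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931.
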